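\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\title{Exponential lower bounds for one-layer feedforward networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}

\begin{document}

\begin{abstract}
Giusti and Itskov showed that a one-layer feedforward network, with inputs ranging over all nonnegative firing rates, can produce any prescribed collection of maximal activity patterns. Their theorem places no limit on the number of input neurons. We ask how many are needed for codes on $n$ neurons that are defined by forbidding certain groups of at most $s$ neurons from firing together. In the worst case the answer is exactly $n$ for $s=2$, lies between $\exp(n^{1-o(1)})$ and $\exp(o(n))$ for $s=3$, and is $\exp(\Theta(n))$ for every $s\ge4$. The lower bounds come from explicit codes and allow arbitrary real weights. Our code for $s=4$ is produced by a two-layer network that obeys Dale's law and has only $O(n)$ neurons and synapses. Thus, for large $n$, maximal patterns alone can rule out every one-layer network of subexponential size.

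The proofs use matrix scaling and, for $s=3$, dense Ruzsa--Szemer\'edi graphs and the weak regularity lemma for hypergraphs.
\end{abstract}

\maketitle

\section{Introduction}

Can one tell, from the list of groups of neurons that fire together, that a population is shaped by hidden layers or recurrent connections? Giusti and Itskov \cite{GI} gave a negative answer for \emph{coarse} codes, which record only the maximal activity patterns. By their no-go theorem, every coarse code is produced by some one-layer feedforward network. The network they construct has an input neuron for each maximal pattern, and may therefore be exponentially larger than the population it drives.

One might hope that this cost disappears for codes with a short description. We consider codes given by constraints of bounded order, each saying that a particular group of at most $s$ neurons is never simultaneously active. For pairwise constraints the cost does disappear: $n$ inputs suffice for $n$ output neurons, however many maximal patterns there are.

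Our main result shows how far this improvement extends. Constraints on triples can always be enforced with $\exp(o(n))$ inputs, but may require $\exp(n^{1-o(1)})$. Constraints on four neurons may require $\exp(\Omega(n))$, so from this point on the construction of \cite{GI} is optimal in the worst case, up to a constant in the exponent. The code that proves the last bound is produced by a two-layer network of linear size. A hidden layer can therefore give an exponential saving, even if only the maximal patterns are observed.

To our knowledge, no superpolynomial lower bound was known for coarse codes of bounded order. The obstructions of Itskov, Kunin and Rosen \cite{IKR} and the exponential bounds on embedding dimension of Jeffs \cite{Jeffs} concern the full code, and depend on its non-maximal patterns. Topological bounds such as the Leray dimension \cite{CV} never exceed $n$. There are only $2^{O(n^s)}$ coarse codes of order $s$, too few for the usual counting argument. Finally, these codes have small monotone circuits, so lower bounds for general monotone linear programs \cite{OP} cannot apply to them.

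We instead construct a random test vector that some input neuron must excite, although each individual input is very unlikely to do so. This is close in spirit to the hiding sets of Kaibel and Weltge \cite{KW}. The difficulty here is that the code determines only the supports of the relevant linear inequalities, and not their coefficients. We control the coefficients by matrix scaling, an idea that Barak, Dvir, Wigderson and Yehudayoff \cite{BDWY} used to bound the rank of a matrix from its pattern of zeros.

\section{Background}

We use the model of \cite{GI}. A \emph{one-layer feedforward network} with $m$ inputs and $n$ outputs has firing rates
\[
x_i=\phi_i\Big(\sum_{a=1}^m U_{ia}y_a-\theta_i\Big),\qquad i\in[n]=\{1,\dots,n\}.
\]
Here $U$ is any real matrix, the thresholds $\theta_i$ are positive, and $\phi_i(t)$ is zero for $t\le0$ and positive for $t>0$. The \emph{code} $\C(U,\theta)$ consists of the sets $\{i\mid x_i>0\}$ obtained as $y$ ranges over $\R^m_{\ge0}$. Its inclusion-maximal members form the \emph{coarse code}.

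Knowing the coarse code is equivalent to knowing the simplicial complex of all subsets of codewords. Since $y$ can be multiplied by any positive number, this complex is\footnote{With thresholds of arbitrary sign, the complex is $\Delta([\,U\mid-\theta\,])$. Allowing such thresholds saves at most one input.}
\[
\Delta(U)=\{\sigma\subseteq[n]\mid \text{some } y\in\R^m_{\ge0}\text{ has }(Uy)_i>0\text{ for all }i\in\sigma\}.
\]
The \emph{input size} $\mu(\Delta)$ of a simplicial complex $\Delta\subseteq2^{[n]}$ is the least number of columns of a matrix $U$ with $\Delta(U)=\Delta$. Following \cite{GI}, one can take for each maximal face $\sigma$ the column equal to $1$ on $\sigma$ and $-n$ elsewhere. Hence
\begin{equation}\label{eq:GI}
\mu(\Delta)\le|\max(\Delta)|\le2^n.
\end{equation}

A \emph{minimal non-face} of $\Delta$ is a set $\tau\notin\Delta$ all of whose proper subsets are in $\Delta$. The \emph{order} of $\Delta$ is the largest size of a minimal non-face. For example, clique complexes have order at most two. We study
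\[
\mu_s(n)=\max\{\mu(\Delta)\mid\Delta\subseteq2^{[n]}\text{ has order at most }s\}.
\]
This is nondecreasing in $s$. It is also nondecreasing in $n$: add a neuron that lies in no minimal non-face, and note that deleting its row from a realization of the new complex gives a realization of the old one.

A \emph{two-layer network} has rates $x=[U^2[U^1y-\theta^1]_+-\theta^2]_+$, where $[t]_+=\max(t,0)$ and the thresholds are positive. Its code is again the set of supports of $x$ over all nonnegative inputs. It obeys \emph{Dale's law} if no neuron has outgoing weights of both signs.

\section{Results}

The worst-case input size has three regimes.

\begin{thm}\label{T:main}
There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,
\begin{enumerate}
\item[(i)] $\mu_2(n)=n$;
\item[(ii)] $\exp\big(n^{1-C/\log\log n}\big)\le\mu_3(n)\le\exp(o(n))$;
\item[(iii)] $\exp(cn)\le\mu_s(n)\le2^n$ for every $s\ge4$.
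\end{enumerate}
\end{thm}

Part (i) is elementary. Part (ii) says that $\log\mu_3(n)$ is sublinear but eventually exceeds $n^{1-\varepsilon}$ for every fixed $\varepsilon>0$. Such behavior is familiar from the Ruzsa--Szemer\'edi problem \cite{RS}, and both halves of our proof use methods from that subject.

We now describe the code behind part (iii). Fix the prime $p=2^{16}+1$. Call a line in the affine plane $\F_p^2$ \emph{admissible} if its slope is in $\{1,\dots,2^{14}\}$. Two points, possibly equal, are \emph{compatible} if some admissible line contains both.

Take $n=rp^2$ neurons, divided into $r$ \emph{modules}, each a copy of $\F_p^2$. A \emph{pair} is a set of two neurons in the same module, and its \emph{color} is their sum in $\F_p^2$. Let $\Gamma_r$ be the complex of all sets $\sigma$ such that
\begin{enumerate}
\item[(a)] $\sigma$ has at most two neurons in each module, and
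\item[(b)] any two pairs contained in $\sigma$ have compatible colors.
\end{enumerate}
This complex has order at most four.

\begin{thm}\label{T:four}
For $r\ge4$, every one-layer feedforward network with coarse code $\max(\Gamma_r)$ has at least $\frac12\exp(2^{-25}r)$ input neurons.
\end{thm}

The modules of $\Gamma_r$ have bounded size, and they share only a bounded amount of information, namely which colors are in use. A hidden layer can exploit this.

\begin{prop}\label{P:two}
The complex $\Gamma_r$ is a union of $O(1)$ complexes of input size $O(n)$. It is also exactly the code of a two-layer network that obeys Dale's law and has $O(n)$ neurons, $O(n)$ nonzero weights, and weights and thresholds of size $O(1)$.
\end{prop}

A one-layer network can thus produce each of a bounded number of codes cheaply, and yet need exponentially many inputs to switch among them. The same separation holds for recurrent networks. Indeed, the hidden and output neurons in Proposition~\ref{P:two} may be viewed as a single population of $O(n)$ neurons with acyclic lateral connections. A one-layer realization of the coarse code of that population would restrict to a realization of $\Gamma_r$.

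\section{Conclusions}

Asymptotically, the no-go theorem survives a polynomial limit on the number of inputs for all coarse codes of order $s$ precisely when $s\le2$. It survives a subexponential limit precisely when $s\le3$. Coarse codes therefore do carry information about architecture, once the size of the input layer is taken into account.

Two qualifications apply. First, our constants are very poor and have not been optimized, so the bounds say nothing about populations of realistic size. Second, as in \cite{GI}, the inputs range over the whole orthant; a restricted set of inputs could supply the structure of the code by itself. It remains open to find the growth rate of $n/\log\mu_3(n)$, and the best constant in Theorem~\ref{T:main}(iii) as a function of $s$.

\section{Proofs of the main results}

We write $\e_i$ for the standard basis vectors. A \emph{certificate} for a nonempty set $\tau$ is a nonnegative vector $\lambda_\tau$ with support exactly $\tau$ such that $u\cdot\lambda_\tau\le0$ for every column $u$ of $U$.

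\begin{lem}\label{L:dual}
Let $U$ be a real matrix.
\begin{enumerate}
\item[(a)] For each column $u$, the set $\{i\mid u_i>0\}$ is in $\Delta(U)$.
\item[(b)] If $z\ge0$ is nonzero and its support is in $\Delta(U)$, then $u\cdot z>0$ for some column $u$. In particular, a set with a certificate is not a face.
\item[(c)] Every minimal non-face of $\Delta(U)$ has a certificate.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), activate a single input. For (b), choose $y\ge0$ with $Uy$ positive on the support of $z$; then $z\cdot Uy>0$. For (c), recall Ville's theorem of the alternative: for a real matrix $A$, either some $y\ge0$ makes all entries of $Ay$ positive, or some nonzero $\lambda\ge0$ has $\lambda^{\mathsf T}A\le0$. Apply it to the rows indexed by the minimal non-face $\tau$. By (b), the support of the resulting $\lambda$ is a non-face, so it equals $\tau$.
\end{proof}

Multiplying the rows of $U$ by positive numbers does not change $\Delta(U)$. This freedom lets us balance the certificates. The next lemma is a case of classical matrix scaling \cite{Sinkhorn,RoS}, and is proved in the Appendix.

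\begin{lem}\label{L:scale}
Let $H$ be a family of minimal non-faces of $\Delta(U)$, all of size $s$. After multiplying the rows of $U$ by suitable positive numbers, there are certificates $\lambda_\tau$, $\tau\in H$, each with entries summing to $1$, such that for every neuron $i$,
\[
\sum_{\tau\in H}\lambda_\tau(i)=\frac1s\,|\{\tau\in H\mid i\in\tau\}|.
\]
\end{lem}

Given such certificates, we call $i$ \emph{heavy} in $\tau$ if $\lambda_\tau(i)\ge1/(2s)$. Since all entries are at most $1$, each neuron is heavy in at least a fraction $1/(2s)$ of the members of $H$ that contain it.

We also use the bounded differences inequality \cite{McD}. If a function $f$ of $L$ independent random variables changes by at most $b$ when one variable is changed, then for $t>0$ each of the events $f\ge\E f+t$ and $f\le\E f-t$ has probability at most $\exp(-2t^2/(Lb^2))$.

\begin{lem}\label{L:tail}
Let $Z_1,\dots,Z_L\le1$ be independent random variables, and let $0<\alpha,\beta\le1$. Suppose that $\sum_a\Pr[Z_a\le-\alpha]\ge\beta L$, and that $\Pr[Z_a>0]\le\alpha\beta/2$ for all $a$. Then
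\[
\Pr\Big[\sum_aZ_a>0\Big]\le\exp(-\alpha^2\beta^2L/8).
\]
\end{lem}

\begin{proof}
Let $Z_a'$ be $1$ if $Z_a>0$, $-\alpha$ if $Z_a\le-\alpha$, and $0$ otherwise. Then $Z_a\le Z_a'$ and $\E\sum_aZ_a'\le-\alpha\beta L/2$. Apply the inequality above with $b=2$.
\end{proof}

\subsection{Codes of order four}

\begin{proof}[Proof of Theorem~\ref{T:four}]
Suppose that $\Delta(U)=\Gamma_r$. Let $H$ consist of all unions of two pairs that lie in different modules and have incompatible colors. These are minimal non-faces. Apply Lemma~\ref{L:scale} with $s=4$.

There are $P=n(p^2-1)/2$ pairs in all, and each module has $(p^2-1)/2$ pairs of each color. Each color is compatible with exactly $1+2^{14}(p-1)\le p^2/4$ colors. Therefore every pair lies in the same number $D$ of members of $H$, and
\[
D\ge\frac{r-1}{r}\cdot\frac34\,P\ge\frac P2.
\]

\emph{Step 1: choosing a line.}
Call $j$ a \emph{partner} of $i$ if $\{i,j\}$ is a pair and $i$ is heavy in at least $D/16$ of the members of $H$ containing $\{i,j\}$. Each member of $H$ through $i$ contains exactly one pair through $i$, and $i$ is heavy in at least $1/8$ of these members. Hence $i$ has at least $(p^2-1)/16\ge p^2/17$ partners. Let $A_i\subseteq\F_p^2$ be the set of colors of the corresponding pairs. Distinct partners give distinct colors, so $|A_i|\ge p^2/17$.

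For a line $\ell$ chosen uniformly among all $p(p+1)$ lines, the variable $X=|A_i\cap\ell|$ satisfies
\[
\E X=\frac{|A_i|}{p},\qquad \E[X(X-1)]=\frac{|A_i|(|A_i|-1)}{p(p+1)}\le(\E X)^2.
\]
Its variance is thus at most its mean, and Chebyshev's inequality gives $\Pr[X=0]\le17/p$. So at most $17(p+1)\le18p$ lines miss $A_i$. There are $2^{14}p$ admissible lines. By averaging, one of them misses $A_i$ for at most $18n/2^{14}\le n/512$ neurons $i$. Fix this line $\ell$, and call $i$ \emph{usable} if $A_i$ meets it.

For each usable $i$, choose a partner $i^*$ such that the color of $\{i,i^*\}$ is on $\ell$. Since $\ell$ has $p$ points, the map $i\mapsto i^*$ is at most $p$-to-one.

\emph{Step 2: the test vector.}
For usable $i$, let $H_i$ be the set of $\tau\in H$ that contain $\{i,i^*\}$ and in which $i$ is heavy, so that $|H_i|\ge D/16$. Let $\rho_i>0$ be a median of the ratios $\lambda_\tau(i^*)/\lambda_\tau(i)$ over $\tau\in H_i$, and put
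\[
z^i=\e_i+\rho_i\e_{i^*}.
\]
For all other $i$ put $z^i=0$. Choose a neuron $i_a$ uniformly and independently in each module $a\in[r]$, and let $z=\sum_az^{i_a}$. The support of $z$ is in $\Gamma_r$, because it consists of at most one pair from each module and all the colors lie on $\ell$. Some module has at least half of its neurons usable, so $\Pr[z\ne0]\ge1/2$. By Lemma~\ref{L:dual}(b) and a union bound, it suffices to show that every column $u$ satisfies
\begin{equation}\label{eq:rare}
\Pr[u\cdot z>0]\le\exp(-2^{-25}r).
\end{equation}

\emph{Step 3: excitation forces widespread inhibition.}
If $u\cdot z^i\le0$ for all $i$, then \eqref{eq:rare} is trivial. Otherwise, multiply $u$ by a positive number so that $\max_iu\cdot z^i=1$, and let $i$ attain the maximum. Whatever the sign of $u_{i^*}$, the choice of the median ensures that at least half of the sets $\tau\in H_i$ satisfy
\[
u_i+\frac{\lambda_\tau(i^*)}{\lambda_\tau(i)}\,u_{i^*}\ge u_i+\rho_iu_{i^*}=1.
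\]
Write such a set as $\tau=\{i,i^*,j,j'\}$. From $u\cdot\lambda_\tau\le0$ and $\lambda_\tau(i)\ge1/8$ we get
\[
\lambda_\tau(j)u_j+\lambda_\tau(j')u_{j'}\le-1/8.
\]
The two coefficients sum to at most $1$, so the pair $\{j,j'\}$ meets the set $N=\{l\mid u_l\le-1/8\}$. Thus $N$ meets at least $D/32\ge P/64$ pairs. Each neuron is in $p^2-1$ pairs, and so $|N|\ge n/128$.

\emph{Step 4: concentration.}
The variables $Z_a=u\cdot z^{i_a}$ are independent and at most $1$. By Lemma~\ref{L:dual}(a), $u$ has at most two positive entries in each module. At most $2p$ usable neurons $j$ of a module therefore have $u_{j^*}>0$, and
\[
\Pr[Z_a>0]\le\frac{2+2p}{p^2}\le2^{-12}.
\]
On the other hand, $u\cdot z^j\le-1/8$ whenever $j\in N$ is usable and $u_{j^*}\le0$. The number of such $j$ is at least
\[
\frac n{128}-\frac n{512}-\frac{2n}p\ge\frac n{256}.
\]
Hence $\sum_a\Pr[Z_a\le-1/8]\ge r/256$. Lemma~\ref{L:tail} with $\alpha=2^{-3}$ and $\beta=2^{-8}$ gives \eqref{eq:rare}.
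\end{proof}

Theorem~\ref{T:main}(iii) follows from Theorem~\ref{T:four} with $r=\lfloor n/p^2\rfloor$, the monotonicity of $\mu_s(n)$, and \eqref{eq:GI}.

\subsection{Codes of order three: the lower bound}

We use a multipartite version of the geometric graph of Alon, Moitra and Sudakov \cite{AMS}, which builds on work of Fox and Loh \cite{FL}. Their graph is nearly complete and decomposes into large induced matchings. We need large induced packings of cliques instead.

\begin{proof}[Proof of the lower bound in Theorem~\ref{T:main}(ii)]
Fix $k=2^{14}$. Let $q$ be a large integer and $d=q^5$; asymptotic notation refers to $q\to\infty$. The neurons are the elements of $[k]\times[q]^d$. Let $\nu$ be the mean of $\|\xi-\eta\|^2$ for independent uniform $\xi,\eta\in[q]^d$. Define a graph $G$ by joining $(a,\xi)$ and $(b,\eta)$ when
\[
a\ne b\qquad\text{and}\qquad\big|\,\|\xi-\eta\|^2-\nu\,\big|\le d/2.
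\]
The variance of $\|\xi-\eta\|^2$ is at most $dq^4$, so the second condition fails with probability at most $4/q$.

Let $\Delta$ consist of the sets of neurons that contain no triangle of $G$. It has order three. Suppose that $\Delta(U)=\Delta$, and apply Lemma~\ref{L:scale} with $s=3$ to the family of all triangles.

\emph{Step 1: packings of cliques.}
A \emph{transversal} is a set $K=\{(a,\xi_a)\mid a\in[k]\}$. There are $q^{dk}$ transversals, and all but a fraction $o(1)$ of them are cliques.

An integer vector $v$ with $\|v\|^2\le d$ has $\sum_j|v_j|\le d$, so there are at most $2^d\binom{2d}{d}\le8^d$ such vectors. Greedy coloring therefore gives a map $\chi\colon[q]^d\to[8^d]$ such that distinct points with the same image have squared distance greater than $d$. The \emph{type} of $K$ consists of $\chi(\xi_1)$, all differences $\xi_a-\xi_1$, and all numbers $\|\xi_a\|^2$.

We claim that no edge joins two distinct transversal cliques $K,K'$ of the same type. Their points satisfy $\xi_a'=\xi_a+v$ for a single vector $v$ with $\|v\|^2>d$. Equality of norms gives $2\xi_a\cdot v=-\|v\|^2$ for every $a$, so $v$ is orthogonal to each $\xi_a-\xi_b$. For $a\ne b$ it follows that
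\[
\|\xi_a'-\xi_b\|^2=\|\xi_a-\xi_b\|^2+\|v\|^2>\nu+d/2.
\]
Neurons with the same first coordinate are never adjacent, so the claim holds.

The number of types is at most $8^d(2q)^{d(k-1)}(dq^2)^k$. Put
\[
r=\big\lfloor q^d\,2^{-(k+3)d}\big\rfloor,
\]
and divide the transversals of each type into \emph{blocks} of size $r$, leaving fewer than $r$ over. The fraction of all transversals left over is at most $(dq^2)^k2^{-d}=o(1)$.

\emph{Step 2: linked cliques.}
For a neuron $i$ and a transversal $K$, let $f_i(K)$ count the triangles $\{i,j,l\}$ with $j,l\in K$ in which $i$ is heavy. Say that $i$ \emph{controls} $K$ if $f_i(K)\ge k^2/40$.

By Markov's inequality, all but a fraction $o(1)$ of the neurons lie in at least $\frac34\binom{k-1}2q^{2d}$ triangles. Such a neuron $i$ is heavy in at least $1/6$ of its triangles. For a uniform transversal $K$, therefore,
\[
\E f_i(K)\ge\frac18\binom{k-1}2\ge\frac{k^2}{20}.
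\]
Changing one point of $K$ changes $f_i(K)$ by at most $k$. By the bounded differences inequality, $i$ fails to control $K$ with probability at most $\exp(-k/800)$.

Call two transversals \emph{linked} if both are cliques and every neuron of each controls the other. Two independent uniform transversals fail to be linked with probability at most $2k\exp(-k/800)+o(1)<1/4$. With probability at least $1/2$, they are linked and neither was left over. Hence there are blocks $M,M'$ such that at least $r^2/2$ elements of $M\times M'$ are linked.

Consider the resulting bipartite graph on disjoint copies of $M$ and $M'$, and repeatedly delete vertices of degree less than $r/4$. Fewer than $r^2/2$ edges are lost, so some vertices survive. They form a list of cliques $K_1,\dots,K_L$ with $r/2\le L\le2r$, in which each is linked to at least $r/4\ge L/8$ others.

\emph{Step 3: the test vector.}
Choose $i_a\in K_a$ uniformly and independently for $a\in[L]$, and let $z=\sum_a\e_{i_a}$. By Step 1, the neurons chosen from $M$ form an independent set of $G$, as do those chosen from $M'$. So the support of $z$ contains no triangle, and belongs to $\Delta$.

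Let $u$ be a column. If $u\le0$ on $\bigcup_aK_a$, then $u\cdot z\le0$ always. Otherwise normalize $u$ so that its maximum on this union is $u_i=1$. If $i$ is heavy in a triangle $\{i,j,l\}$, the certificate of that triangle gives $\min(u_j,u_l)\le-1/6$. Each neuron of a transversal lies in fewer than $k$ of its two-element subsets. Thus every transversal controlled by $i$ contains at least $k/40$ neurons $j$ with $u_j\le-1/6$. Since $i$ controls at least $L/8$ cliques in the list, the variables $Z_a=u_{i_a}\le1$ satisfy
\[
\sum_a\Pr[Z_a\le-1/6]\ge L/320.
\]
By Lemma~\ref{L:dual}(a), $u$ is positive on at most two neurons of a clique, so $\Pr[Z_a>0]\le2/k<1/3840$. Lemma~\ref{L:tail} with $\alpha=1/6$ and $\beta=1/320$ gives $\Pr[u\cdot z>0]\le\exp(-c'r)$ for an absolute constant $c'>0$. By Lemma~\ref{L:dual}(b), $U$ has at least $\exp(c'r)$ columns.

Finally, given a large $n$, take the largest $q$ with $kq^{q^5}\le n$. Then $\log n=(1+O(1/q))\,d\log q$ and $\log\log n=\Theta(\log q)$, while $\log r=d\log q-O(d)$. Thus $c'r\ge n^{1-C/\log\log n}$ for an absolute constant $C$, and the monotonicity of $\mu_3$ completes the proof.
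\end{proof}

\subsection{Codes of order three: the upper bound}

For a family $H$ of triples and disjoint nonempty sets $A_1,A_2,A_3$, the \emph{density} of $(A_1,A_2,A_3)$ is the fraction of elements of $A_1\times A_2\times A_3$ that form a member of $H$. The three sets are \emph{$\varepsilon$-regular} if passing to any subsets $A_a'\subseteq A_a$ with $|A_a'|\ge\varepsilon|A_a|$ changes the density by at most $\varepsilon$. We use the weak regularity lemma in the following form.

\begin{thm}[\cite{Chung}; see also \cite{KNRS}]\label{T:reg}
For every $\varepsilon>0$ there is a $T$ with the following property. For all sufficiently large $n$ and every family of triples in $[n]$, there is a partition $[n]=V_1\cup\dots\cup V_t$ with $1/\varepsilon\le t\le T$, into classes whose sizes differ by at most one, such that all but at most $\varepsilon\binom t3$ triples of classes are $\varepsilon$-regular.
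\end{thm}

We first choose the certificates, once and for all. We then show that every face can be activated by columns that respect these certificates and have short descriptions. Step 2 below uses the idea, taken from the container method \cite{BMS,ST}, of locating an independent set by means of a small subset of it.

\begin{proof}[Proof of the upper bound in Theorem~\ref{T:main}(ii)]
Fix $0<\delta<1/4$, put $D=\lceil\delta^{-3}\rceil$, and choose $\varepsilon>0$ with $(24+2D)\sqrt\varepsilon\le\delta^2/2$. Let $n$ be large in terms of $\delta$. Let $\Delta\subseteq2^{[n]}$ have order at most three, and let $H$ be its family of minimal non-faces of size three.

\emph{Step 1: the certificates.}
Apply Theorem~\ref{T:reg} to $H$; the classes have sizes between $n/(2T)$ and $2n/t$. Obtain $H_0$ from $H$ by removing every member that meets three distinct classes forming an $\varepsilon$-regular triple of density at least $2\varepsilon$. A member of $H_0$ meets some class twice, or lies across an irregular triple of classes, or lies across a triple of density less than $2\varepsilon$. Hence
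\[
|H_0|\le\big(2+\tfrac43+\tfrac13\big)\varepsilon n^3\le4\varepsilon n^3.
\]
Let $B$ be the family of two-element sets contained in more than $\sqrt\varepsilon\,n$ members of $H_0$. Then $|B|\le12\sqrt\varepsilon\,n^2$.

For each $\tau\in H$ that contains a member of $B$, select one such member and call the remaining neuron \emph{light} in $\tau$. Other minimal non-faces have no light neuron. For every minimal non-face $\tau$, let $\lambda_\tau$ be $1/n$ on its light neuron, $1$ on its other neurons, and $0$ elsewhere. Call a vector $u$ \emph{safe} if $u\cdot\lambda_\tau\le0$ for all these $\tau$. By Lemma~\ref{L:dual}(b), a matrix $U$ with safe columns has $\Delta(U)\subseteq\Delta$.

For each neuron $i$, let $G_i$ be the graph on $[n]$ whose edges are the sets $\{j,l\}$ such that $\{i,j,l\}\in H$ and $i$ is not light in this triple. Everything so far has been chosen in terms of $\Delta$ alone. For Steps 2--4, fix a face $\sigma\in\Delta$.

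\emph{Step 2: a set containing $\sigma$.}
For $l\in[n]$, let $L_l$ be the graph on $\sigma$ with edges $\{i,j\}$ such that $\{i,j,l\}\in H$. It has no edges if $l\in\sigma$. Choose $R\subseteq\sigma$ by keeping each element independently with probability $\delta$. Let $E$ be the set of $l$ such that $R\cup\{l\}\in\Delta$ and $L_l$ has $D$ pairwise disjoint edges. If $l\in E$ then $R$ contains no edge of $L_l$, so $\Pr[l\in E]\le(1-\delta^2)^D\le\delta$. We can therefore fix $R$ with $|R|+|E|\le2\delta n$. Put
\[
S=\{l\mid R\cup\{l\}\in\Delta\}\setminus E.
\]
Then $\sigma\subseteq S$. For $l\in S$, the endpoints of a maximal matching of $L_l$ form a set $C_l$ of size at most $2D$ that meets every edge of $L_l$. In particular, at most $4Dn^2$ elements of $\sigma\times\sigma\times S$ form members of $H$.

Let $X$ be the union of all those sets $\sigma\cap V_a$ and $S\cap V_a$ that have size less than $\varepsilon|V_a|$. Then $|X|\le2\varepsilon n\le\delta n$, and
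\begin{equation}\label{eq:sparse}
i,j\in\sigma\setminus X,\quad l\in S\setminus X,\quad\{i,j,l\}\in H\quad\Longrightarrow\quad\{i,j,l\}\in H_0.
\end{equation}
Otherwise the classes $V_a,V_b,V_c$ of $i,j,l$ would be distinct and $\varepsilon$-regular, with density at least $2\varepsilon$. The sets $\sigma\cap V_a$, $\sigma\cap V_b$ and $S\cap V_c$ would then support at least $\varepsilon^4(n/(2T))^3>4Dn^2$ members of $H$.

\emph{Step 3: small vertex covers.}
For $i\in\sigma$, let $W_i$ be the union of the three sets
\begin{gather*}
\{l\mid\{i,l\}\in B\},\qquad\{l\in S\mid i\in C_l\},\\
\{l\in S\mid\text{some }j\in C_l\text{ has }\{j,l\}\notin B\text{ and }\{i,j,l\}\in H_0\}.
\end{gather*}
We claim that, for $i\in\sigma\setminus X$,
\begin{equation}\label{eq:cover}
X\cup W_i\text{ meets every edge }\{j,l\}\text{ of }G_i\text{ with }j\in\sigma,\ l\in S.
\end{equation}
Suppose that $j,l\notin X$, so that $\{i,j,l\}\in H_0$ by \eqref{eq:sparse}. The set $C_l$ contains $i$ or $j$. If $i\in C_l$, then $l$ is in the second set. If $j\in C_l$ and $\{j,l\}\notin B$, then $l$ is in the third. Finally, suppose that $\{j,l\}\in B$. Since $i$ is not light in $\{i,j,l\}$, the member of $B$ selected for this triple was $\{i,j\}$ or $\{i,l\}$, so $j$ or $l$ is in the first set. This proves \eqref{eq:cover}.

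Summing the sizes of the three sets over $i$ gives
\[
\sum_{i\in\sigma}|W_i|\le24\sqrt\varepsilon\,n^2+2Dn+2Dn\cdot\sqrt\varepsilon\,n\le\delta^2n^2.
\]
Hence the set $F=\{i\in\sigma\mid i\in X\text{ or }|W_i|>\delta n\}$ has size at most $2\delta n$.

\emph{Step 4: the columns.}
For $i\in\sigma\setminus F$, put $Y_i=(X\cup W_i)\cap\sigma$ and $Y_i'=(X\cup W_i)\setminus\sigma$. Both sets have size at most $2\delta n$. Let $N_i$ consist of
\begin{itemize}
\item the neurons outside $S\setminus Y_i'$;
\item the neurons $j$ with $\{i,j\}\notin\Delta$;
\item the neurons outside $Y_i$ that lie on an edge of $G_i$ contained in $S\setminus Y_i'$.
\end{itemize}

The set $N_i$ is disjoint from $\sigma$. This is clear for the first two items. For the third, let $\{j,l\}\subseteq S\setminus Y_i'$ be an edge of $G_i$ with $j\in\sigma$. Then $l\notin\sigma$, since $\sigma$ is a face containing $i$, and so $l\notin X\cup W_i$. By \eqref{eq:cover}, $j\in Y_i$.

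Moreover, $N_i$ meets every minimal non-face $\tau\ni i$ in which $i$ is not light. Here $|\tau|\ne1$ because $i\in\sigma$. The second item handles $|\tau|=2$. If $|\tau|=3$, then either $\tau\setminus\{i\}$ is not contained in $S\setminus Y_i'$ and the first item applies, or the third item applies to an element of $\tau\setminus\sigma$.

Now define vectors $u^i$, for $i\in\sigma\setminus F$, and $u^F$ by
\[
u^i_j=\begin{cases}1&j=i,\\0&j\in F,\\-n&j\in N_i,\\-1/n&\text{otherwise,}\end{cases}
\qquad\qquad
u^F_j=\begin{cases}1&j\in F,\\-2n&\text{otherwise.}\end{cases}
\]
To see that they are safe, let $\tau$ be a minimal non-face. If $i\notin\tau$, then $u^i\le0$ on $\tau$. If $i\in\tau$ is not light, then $\tau$ meets $N_i$, and $u^i\cdot\lambda_\tau\le1-n\cdot\frac1n=0$. If $i$ is light in $\tau$, then $\tau$ has a neuron of weight $1$ outside $\sigma$, and $u^i\cdot\lambda_\tau\le\frac1n-\frac1n=0$. Lastly, $\tau\not\subseteq F$ gives $u^F\cdot\lambda_\tau\le2-2n\cdot\frac1n=0$.

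The sum $\sum_{i\in\sigma\setminus F}u^i$ vanishes on $F$ and is at least $1/n$ on $\sigma\setminus F$. Adding $u^F/(4n^2)$ makes it positive on all of $\sigma$.

\emph{Step 5: counting.}
Let the columns of $U$ be all the distinct vectors obtained in Step 4 as $\sigma$ ranges over $\Delta$. Then $\Delta(U)=\Delta$. Each $u^i$ is determined by $i$ and the five sets $R,E,Y_i,Y_i',F$, and each $u^F$ is determined by $F$. There are at most $(e/(2\delta))^{2\delta n}$ subsets of $[n]$ of size at most $2\delta n$, so
\[
\mu_3(n)\le(n+1)\big(e/(2\delta)\big)^{10\delta n}
\]
for all large $n$. Letting $\delta\to0$ gives $\log\mu_3(n)=o(n)$.
\end{proof}

\subsection{Codes of order two}

The construction here is a feedforward version of the lateral inhibition rule of Xie, Hahnloser and Seung \cite{XHS}.

\begin{proof}[Proof of Theorem~\ref{T:main}(i)]
Let $\Delta$ have order at most two. For each $i$ with $\{i\}\in\Delta$, take the column $\e_i-\sum_{j:\{i,j\}\notin\Delta}\e_j$. The indicator vector of each minimal non-face is a certificate. The sum of the columns indexed by a face $\sigma$ equals $1$ on $\sigma$. Hence $\mu(\Delta)\le n$.

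Conversely, let $\Delta$ consist of $n$ isolated vertices. Every row of a realizing matrix has a positive entry, while by Lemma~\ref{L:dual}(a) no column has two. Hence $\mu(\Delta)\ge n$.
\end{proof}

\subsection{Networks with a hidden layer}

\begin{proof}[Proof of Proposition~\ref{P:two}]
Let $Q_1,\dots,Q_T$ be the maximal sets of pairwise compatible colors. The number $T$ does not depend on $r$. Let $\Delta_a$ consist of the sets that have at most two neurons in each module and contain only pairs with colors in $Q_a$. Then $\Gamma_r=\bigcup_a\Delta_a$. Each minimal non-face of $\Delta_a$ has size at most three and lies in a single module. Applying \eqref{eq:GI} in each module and forming a block diagonal matrix gives $\mu(\Delta_a)=O(n)$.

The two-layer network has an input $y_i$ for each output neuron $i$, and an input $w_a$ for each $a\in[T]$. For every input, one excitatory and one inhibitory hidden neuron supply the two terms of
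\[
g(t)=6\,[t-1]_+-6\,[t-7/6]_+ .
\]
This function takes values in $[0,1]$, vanishes for $t\le1$, and equals $1$ for $t\ge7/6$. For each $a$ and each minimal non-face $\tau$ of $\Delta_a$, add an inhibitory hidden neuron
\[
v_{a,\tau}=\Big[w_a+\sum_{i\in\tau}y_i-|\tau|-\tfrac12\Big]_+.
\]
The outputs are
\[
x_i=\Big[T\,g(y_i)+\sum_{a=1}^Tg(w_a)-2T\sum_{(a,\tau):\,i\in\tau}v_{a,\tau}-T\Big]_+.
\]
All inputs are excitatory, so Dale's law holds. There are $O(n)$ neurons, and their numbers of incoming synapses, their weights and their thresholds are bounded independently of $r$.

Suppose that $x$ has nonempty support $\sigma$. Then $y_i>1$ for all $i\in\sigma$, and $w_a>1$ for some $a$. If $\sigma$ contained a minimal non-face $\tau$ of $\Delta_a$, we would have $v_{a,\tau}>1/2$, and hence $x_i=0$ for $i\in\tau$. So $\sigma\in\Delta_a$.

Conversely, given $\sigma\in\Delta_a$, set $w_a$ and the inputs $y_i$ with $i\in\sigma$ to $7/6$, and all other inputs to zero. Each $v_{b,\tau}$ then has at most $|\tau|$ nonzero inputs, and vanishes because $\frac76|\tau|\le|\tau|+\frac12$. Thus $x$ is the indicator vector of $\sigma$.
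\end{proof}

\appendix
\section{Balancing the certificates}

We give the standard variational proof of the scaling statement used above.

\begin{proof}[Proof of Lemma~\ref{L:scale}]
Start with any certificates $\kappa_\tau$, $\tau\in H$, from Lemma~\ref{L:dual}(c). For $t\in\R^n$ put
\[
\Phi(t)=\sum_{\tau\in H}\Big(\log\sum_{i\in\tau}\kappa_\tau(i)e^{t_i}-\frac1s\sum_{i\in\tau}t_i\Big).
\]
The term indexed by $\tau$ is at least
\[
\log\min_{i\in\tau}\kappa_\tau(i)+\frac1s\Big(\max_{i\in\tau}t_i-\min_{i\in\tau}t_i\Big).
\]
Adding a constant to $t$ on a connected component of the hypergraph $H$ leaves $\Phi$ unchanged; here isolated neurons count as components. If we require $t$ to vanish at one neuron of each component, the displayed bound shows that the sublevel sets of $\Phi$ are compact. So $\Phi$ has a global minimizer $t\in\R^n$.

Multiply row $i$ of $U$ by $e^{-t_i}$, and put
\[
\lambda_\tau(i)=\frac{\kappa_\tau(i)e^{t_i}}{\sum_{j\in\tau}\kappa_\tau(j)e^{t_j}}.
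\]
These are certificates for the new matrix, with entries summing to $1$. The equation $\partial\Phi/\partial t_i=0$ is the required identity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \emph{J. Eur. Math. Soc.} 15, 2013. arXiv:1111.0253.

\bibitem{BMS} J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.} 28, 2015.

\bibitem{BDWY} B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. \emph{Proc. STOC}, 2011. arXiv:1009.4375.

\bibitem{Chung} F. R. K. Chung. Regularity lemmas for hypergraphs and quasi-randomness. \emph{Random Structures Algorithms} 2, 1991.

\bibitem{CV} C. Curto and R. Vera. The Leray dimension of a convex code. arXiv:1612.07797.

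\bibitem{FL} J. Fox and P.-S. Loh. On a problem of Erd\H{o}s and Rothschild on edges in triangles. \emph{Combinatorica} 32, 2012.

\bibitem{GI} C. Giusti and V. Itskov. A no-go theorem for one-layer feedforward networks. \emph{Neural Comput.} 26, 2014. arXiv:1310.3796.

\bibitem{IKR} V. Itskov, A. Kunin and Z. Rosen. Hyperplane neural codes and the polar complex. arXiv:1801.02304.

\bibitem{Jeffs} R. A. Jeffs. Embedding dimension phenomena in intersection complete codes. arXiv:1909.13406.

\bibitem{KW} V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. \emph{Math. Program.} 154, 2015.

\bibitem{KNRS} Y. Kohayakawa, B. Nagle, V. R\"odl and M. Schacht. Weak hypergraph regularity and linear hypergraphs. \emph{J. Combin. Theory Ser. B} 100, 2010.

\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

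\bibitem{OP} M. de Oliveira Oliveira and P. Pudl\'ak. Representations of monotone Boolean functions by linear programs. \emph{ACM Trans. Comput. Theory} 11, 2019.

\bibitem{RoS} U. G. Rothblum and H. Schneider. Scalings of matrices which have prespecified row sums and column sums via optimization. \emph{Linear Algebra Appl.} 114/115, 1989.

\bibitem{RS} I. Z. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai} 18, 1978.

\bibitem{ST} D. Saxton and A. Thomason. Hypergraph containers. \emph{Invent. Math.} 201, 2015.

\bibitem{Sinkhorn} R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35, 1964.

\bibitem{XHS} X. Xie, R. H. R. Hahnloser and H. S. Seung. Selectively grouping neurons in recurrent networks of lateral inhibition. \emph{Neural Comput.} 14, 2002.

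\end{thebibliography}
\end{document}
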